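# A Water-Filling Limit for Compressing Isotropic Gradients via Learned Sparse Projectors

Claude

*Autonomous unpublished manuscript*

## Abstract

LSP-Offload compresses an $n\times n$ gradient into a $d\times d$ matrix using two learned projectors with $r$ nonzeros per row. Its convergence guarantee assumes that the compression error is small, and leaves open how small this error can be.

We study the question for $d=\lfloor\delta n\rfloor$ with $\delta\in(0,1)$ fixed, $r=n^{o(1)}$ and $n\to\infty$. For gradients with arbitrary singular values and uniformly random singular vectors, we bound the error from below by an explicit water-filling formula. If $r\to\infty$, however slowly, the bound is attained and gives the exact asymptotic error. At the recommended size $d=\lfloor n/2\rfloor$ we also treat constant $r$: up to an additive $o(1)$, the worst-case squared relative error over rank-$k$ gradients lies between $\frac12n^{-(4r-2)/k}$ and $n^{-(4r-2)/k}$. Both upper bounds decode the usual $d\times d$ message by least squares.

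## 1 Introduction

Offloading the optimizer to the CPU makes it possible to fine-tune a large model on a small GPU, at the price of moving every gradient across a slow link. Projecting the gradient reduces this traffic. However, dense low-rank factors, as in LoRA (Hu et al. 2022) and GaLore (Zhao et al. 2024), take GPU memory proportional to their rank.

LSP-Offload (Chen et al. 2025) uses sparse projectors $P,Q\in\mathbb R^{n\times d}$ instead. They take $O(nr)$ memory for any $d$, and the authors recommend $d=n/2$. The projectors are fitted to a gradient $G$ so that the estimation bias
$$\mathbf b^{P,Q}(G)=PP^TGQQ^T-G$$
has relative norm at most $\alpha$. Assumption 1 of that paper states that the fit succeeds.

We ask how far the fit could be improved by optimizing the positions of the nonzeros, their values and the trainable $d\times d$ matrix. Orders of magnitude say little here. At $d=n/2$, keeping a random submatrix already retains a quarter of the gradient's energy on average, so the benefit of learning lies entirely in the constant.

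Our results hold as $n\to\infty$, with $d/n\to\delta\in(0,1)$ and $r=n^{o(1)}$.

- **A lower bound for every spectrum.** Suppose the singular vectors are uniformly random. Retaining a fraction $a$ of one singular direction costs the binary divergence $\mathrm{kl}(\delta\|a)$, and each projector has a total budget of $2(r-\delta)\log n$.
- **Matching projectors.** When $r\to\infty$, the optimal allocation of this budget is achievable with a least-squares decoder.
- **A construction for every gradient.** At $d=\lfloor n/2\rfloor$, pairing rows gives $r$ nonzeros the error exponent of $2r-1$ atoms from a fixed dictionary. For worst-case rank-$k$ gradients, its squared error is optimal up to a factor of two and an additive $o(1)$.

## 2 Background and Related Work

**Sparse representation with a fixed dictionary.** Approximating an $n\times k$ matrix by $PS$ amounts to coding $n$ points of $\mathbb R^k$, each with $r$ of $d$ atoms. Fletcher et al. (2006) and Akçakaya and Tarokh (2008) give lower bounds for dictionaries chosen before the data. Jeong and Kim (2009) show that the optimal distortion is asymptotically $d^{-2r/k}$ for bounded $r$ and $k=\Theta(\log d)$. Sparse regression codes attain the Gaussian rate-distortion function with growing sparsity (Venkataramanan and Tatikonda 2017). These lower bounds do not apply when $\Theta(n)$ atoms are fitted to the same $n$ points, and Theorem 2 below goes past them.

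**Learned dictionaries.** Uniform convergence bounds (Gribonval et al. 2015) require $n\gg kd$, which excludes our regime. The closest result with $d=\Theta(n)$ is by Sitharam, Tarifi, and Wang (2014). They show that representing generic data *exactly* requires $(k-r)n\le(k-1)d$, which reads $k\le2r-1$ at $d=n/2$. We quantify the error at ranks far above this threshold.

**Sketches and gradient projectors.** Nelson and Nguyen (2014) prove lower bounds for data-oblivious sparse embeddings. Bartlett, Indyk, and Wagner (2022) bound the sample complexity of learning a sketch with a fixed support. Li et al. (2026) find optimal random low-rank projectors for gradient estimation. None of these determines the best error of a learned sparse projector.

**Techniques that we borrow.** Our lower bound adapts the symmetric-subspace moment method of Harrow (2013) and a tensor-power rank argument in the style of Alon (2003). The matching bound uses planting (Achlioptas and Coja-Oghlan 2008) and successive decoding. It also uses the principle that recovery at the information-theoretic threshold forces a planted model to resemble noise. This principle is familiar from all-or-nothing transitions (Reeves, Xu, and Zadik 2019; Niles-Weed and Zadik 2020), and we apply it to linearly many overlapping sparse vectors. Giving each small group one private element on top of a shared set is an idea from the additive bases of Alon, Bukh, and Sudakov (2009).

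## 3 Motivation

This section is informal, and no proof depends on it.

### Counting the Projectors

A fixed subspace of dimension $\delta n$ retains a fraction $a>\delta$ of a random unit vector's energy with probability about $\exp(-\frac n2\mathrm{kl}(\delta\|a))$. Up to column order, a full-rank sparse projector has about $n^{(r-\delta)n}$ possible supports. Balancing the two quantities suggests the budget $2(r-\delta)\log n$.

Two obstacles remain. Each support carries a continuum of possibly ill-conditioned projectors, and discretizing them at polynomial precision changes the leading constant. Moreover, overlapping supports are correlated, so the count does not show that a good projector exists.

### Case Study on $d=n/2$

Give each pair of rows a private column. This column reproduces the pair's common component, leaving only their difference to be coded. The two rows have $2r-2$ unused nonzeros between them, and choosing a close partner is worth one more. This accounts for the coefficient $2r-1$.

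## 4 The Limit of Learned Sparse Projectors

Fix $\delta\in(0,1)$. Throughout, $n\to\infty$, $d=\lfloor\delta n\rfloor$ and $1\le r=n^{o(1)}$. Logarithms are natural, and "w.h.p." means with probability tending to one.

### A Water-Filling Formula for Isotropic Gradients

**Definition 1 (Optimal error).** A *sparse projector* is a real $n\times d$ matrix with at most $r$ nonzeros per row. For a nonzero $G\in\mathbb R^{n\times n}$, let
$$\mathcal E(G)=\inf_{P,Q\text{ sparse},\ S\in\mathbb R^{d\times d}}\frac{\|PSQ^T-G\|_F^2}{\|G\|_F^2}.$$

By continuity, requiring exactly $r$ nonzeros gives the same infimum. Write $\Pi_P$ for the orthogonal projection onto the column space of $P$. An optimal $S$ is
$$S=(P^TP)^+\,(P^TGQ)\,(Q^TQ)^+,$$
which depends on $G$ only through LSP-Offload's message $P^TGQ$. Hence
$$\mathcal E(G)=1-\sup_{P,Q}\|\Pi_PG\Pi_Q\|_F^2/\|G\|_F^2 .$$
Taking $S=P^TGQ$ shows that $\|\mathbf b^{P,Q}(G)\|_F^2\ge\mathcal E(G)\|G\|_F^2$ for all sparse $P,Q$.

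**Definition 2 (Isotropic gradient).** Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sum_j\sigma_j^2=1$. The isotropic gradient with spectrum $\sigma$ is $G=U\operatorname{diag}(\sigma)V^T$, where $U,V$ are independent Haar orthogonal matrices. It is *flat of rank $k$* if $\sigma_1=\dots=\sigma_k=k^{-1/2}$.

Put $\mathrm{kl}(y\|a)=y\log\frac ya+(1-y)\log\frac{1-y}{1-a}$ and
$$W_\sigma(B)=\max\Big\{\sum_j\sigma_j^2a_j^2\ :\ \delta\le a_j<1,\ \ \sum_j\mathrm{kl}(\delta\|a_j)\le B\Big\}.$$
All proofs are in the appendix.

**Theorem 1.** *Let $G$ be isotropic, with any spectrum $\sigma=\sigma(n)$, and let $B=2(r-\delta)\log n$.*

*(a) W.h.p., $\mathcal E(G)\ge1-W_\sigma(B)-o(1)$.*

*(b) If also $r\to\infty$, then w.h.p. $\mathcal E(G)=1-W_\sigma(B)+o(1)$.*

For (b), we plant a sparse subspace in Gaussian noise, making each column as dense as it can be while remaining decodable from the data and the earlier columns. The planted data then turn out to be close to pure noise, so pure noise admits an equally good subspace.

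**Remark 1.** Pinsker's inequality and Cauchy–Schwarz give $W_\sigma(B)\le\delta^2+\sigma_1\sqrt{2B}$. If the stable rank $\sigma_1^{-2}$ is much larger than $r\log n$, learning therefore gains only $o(1)$ over keeping a fixed $d\times d$ submatrix.

**Corollary 1.** *Let $\delta=\frac12$, let $G$ be isotropic and flat of rank $k$, and put $\beta=n^{-(4r-2)/k}$. Then w.h.p.*
$$\mathcal E(G)\ge F(\beta)-o(1),\qquad F(\beta)=1-\tfrac14\big(1+\sqrt{1-\beta}\big)^2 .$$
*If $r\to\infty$, then w.h.p. $\mathcal E(G)=F(\beta)+o(1)$.*

### Constructions for Every Sparsity

The next two results allow constant $r$.

**Theorem 2.** *Let $\delta=\frac12$, $1\le k\le n$ and $\beta=n^{-(4r-2)/k}$. Then*
$$\tfrac12\beta-o(1)\ \le\ \sup_{1\le\operatorname{rank}G\le k}\mathcal E(G)\ \le\ \beta+o(1).$$

The original estimator, with no least-squares step, also reaches ranks of order $r\log n$.

**Proposition 1.** *If $G$ is isotropic and flat of rank $k$, then*
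$$\mathbb E\inf_{P,Q\text{ sparse}}\|\mathbf b^{P,Q}(G)\|_F^2\le2n^{-2r/k}+o(1).$$

## 5 Evaluation

We evaluate the limiting formulas at $d=n/2$, writing $k=\kappa(2r-1)\log n$. The entries are relative Frobenius errors.

| $\kappa$ | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Flat isotropic lower bound $\sqrt{F(\beta)}$, exact as $r\to\infty$ | 0.10 | 0.26 | 0.44 | 0.58 | 0.87 |
| Guarantee $\sqrt\beta$ for every rank-$k$ gradient | 0.14 | 0.37 | 0.61 | 0.78 | 1 |

**Comparison with the bias thresholds.** Chen et al. use $\alpha=0.3$ and $\alpha=0.5$. Solving $F(\beta)=\alpha^2$ gives $\kappa\approx1.15$ and $\kappa\approx2.61$. For a flat isotropic gradient with any larger fixed $\kappa$, w.h.p. no sparse projectors meet the respective threshold.

**Comparison with dense projectors.** A dense rank-$r$ projector stores the same number of values, and reaches error $\alpha$ on a flat gradient only if $k\le r/(1-\alpha^2)$. At these thresholds, sparsity therefore increases the admissible rank of a flat isotropic gradient by a factor of $\Theta(\log n)$.

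## 6 Limitation

The results are asymptotic and concern one square gradient and one pair of projectors. They do not bound training time. Real gradients may have coordinate structure that makes them easier to compress than isotropic ones. Theorem 1(b) is an existence result, and we do not know whether it holds for constant $r$. Least-squares decoding requires extra linear solves, and we do not determine the exact limit without it.

## 7 Conclusion

For isotropic gradients, a learned sparse projector of dimension $\delta n$ is limited by a divergence budget of $2(r-\delta)\log n$. Allocating this budget over the spectrum gives the exact optimal error when $r\to\infty$ and $r=n^{o(1)}$. At $d=n/2$, the same budget gives the correct worst-case error exponent for constant $r$ as well.

## Appendix

Constants may depend on $\delta$ and on the small fixed parameters $\gamma,\epsilon>0$. Unmarked norms are Euclidean or operator norms. We use two elementary facts.

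**(F1)** By convexity, replacing each $a_j$ by $\delta+(1-\gamma)(a_j-\delta)$ multiplies its cost by at most $1-\gamma$. It lowers the objective by at most $2\gamma$. Thus $W_\sigma((1-\gamma)B)\ge W_\sigma(B)-2\gamma$ for every $B$.

**(F2)** If $X$ is a standard Gaussian $n\times k$ matrix with $k=o(n)$, then $U=X(X^TX)^{-1/2}$ is a uniform orthonormal frame and $\mathbb E\|U-X/\sqrt n\|^2=o(1)$.

### A. Properties of Sparse Projectors

**Lemma 1 (Patterns).** *If a sparse projector has rank $d'\ge1$, its column space is spanned by an $n\times d'$ matrix supported in one of at most $2^nn^{nr-d'}$ fixed patterns. Each pattern has at most $r$ positions per row.*

*Proof.* Keep $d'$ independent columns. A nonzero maximal minor matches them to distinct rows along nonzero entries. Order the columns by their matched rows. There are at most $2^n$ choices for the set of matched rows. Each of the other $nr-d'$ slots has at most $n$ choices of column, with repetitions allowed. ∎

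**Lemma 2 (Coarse net).** *The set of projections $\Pi_P$ has a $\gamma$-net in operator norm of size $\exp(O(nr\log n))$.*

*Proof.* Fix a rank and a pattern, and let $\omega_P$ be the normalized vector of maximal minors of $P$. By Cauchy–Binet, $|\langle\omega_P,\omega_{P'}\rangle|$ is the product of the cosines of the principal angles between the column spaces. It is at most $\sqrt{1-\gamma^2}$ when $\|\Pi_P-\Pi_{P'}\|\ge\gamma$.

Each minor has degree at most one in each entry. The tensors $\omega_P^{\otimes n^2}$ therefore span a space of dimension at most $N=(n^2+1)^{nr}$. For large $n$ we have $N(1-\gamma^2)^{n^2/2}<1$. So $N+1$ pairwise $\gamma$-separated projections would give tensors with a strictly diagonally dominant Gram matrix, which is impossible. Take a maximal separated set for each rank and pattern. ∎

**Lemma 3 (Shared codebook; cf. Jeong and Kim 2009).** *Let $k=n^{o(1)}$ and $M=\lfloor n/(r\log n)^2\rfloor$. For some $D=n^{-(2-o(1))/k}$, there are $M$ unit vectors in $\mathbb R^k$ such that every unit vector has inner product at least $\sqrt{1-D}$ with one of them. Every $x\in\mathbb R^k$ is within squared distance $D^\ell\|x\|^2$ of a linear combination of $\ell$ of these codewords.*

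*Proof.* For $0<\varphi<\pi/2$, the unit sphere of $\mathbb R^k$ can be covered by at most $Ck^3(\sin\varphi)^{-k}$ caps of angle $\varphi$, with $C$ absolute (Böröczky and Wintsche 2003). Take $D=\sin^2\varphi=(Ck^3/M)^{2/k}$. For the last claim, subtract from the current residual its projection onto the best codeword, $\ell$ times. ∎

### B. Proof of Theorem 1(a)

We first bound the continuum of projectors on each pattern without discretizing it.

**Lemma 4.** *Let $z_1,\dots,z_K$ be independent uniform unit vectors in $\mathbb C^n$, with $K=n^{o(1)}$. Suppose $a_j\in[\delta,1-\gamma]$ and $\sum_j\mathrm{kl}(\delta\|a_j)\ge(1+\gamma)B/2$. For large $n$,*
$$\Pr\big[\exists\text{ sparse }P:\ \|\Pi_Pz_j\|^2\ge a_j\text{ for all }j\big]\le e^{-n}.$$

*Proof.* Fix a rank $d'=yn\le\delta n$ and a pattern. Set
$$L_j^*=\frac{a_jn-d'}{1-a_j},\qquad L_j=\lceil L_j^*\rceil,\qquad L=\sum_jL_j=O(nK).$$
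Let $\mathcal V$ be the span of the tensors $\bigotimes_j(Pc_j)^{\otimes L_j}$, over $P$ supported in the pattern and $c_j\in\mathbb C^{d'}$. Counting monomials in the entries of $P$ and the $c_j$ gives
$$\dim\mathcal V\le\binom{L+nr}{nr}\prod_j\binom{L_j+d'-1}{L_j}.$$
The first factor is at most $O(K)^{nr}=n^{o(nr)}$.

Put $Z=\bigotimes_jz_j^{\otimes L_j}$. If $P$ witnesses the event, choosing $Pc_j=\Pi_Pz_j/\|\Pi_Pz_j\|$ shows that $\|\Pi_{\mathcal V}Z\|^2\ge\prod_ja_j^{L_j}$. On the other hand, $\mathbb E(z_jz_j^*)^{\otimes L_j}$ is the projection onto symmetric tensors divided by $\binom{L_j+n-1}{L_j}$ (Harrow 2013, Proposition 6). By Markov's inequality, the probability for this pattern is at most
$$n^{o(nr)}\prod_j\prod_{i=0}^{L_j-1}\frac{d'+i}{a_j(n+i)}.$$
The function $x\mapsto\log\frac{d'+x}{a_j(n+x)}$ is increasing, and negative on $[0,L_j^*)$. Its sum over $0\le i<L_j$ is therefore at most its integral over $[0,L_j^*]$, which equals $-n\,\mathrm{kl}(y\|a_j)$.

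For $a>\delta$, convexity in the first argument and $a\le r$ give
$$\mathrm{kl}(\delta\|a)\le\frac{a-\delta}{a-y}\,\mathrm{kl}(y\|a)\le\frac{r-\delta}{r-y}\,\mathrm{kl}(y\|a).$$
The probability for one pattern is thus at most $n^{o(nr)-(1+\gamma)(r-y)n}$. Sum over the $2^nn^{(r-y)n}$ patterns and over $d'$, using $r-y\ge(1-\delta)r$. ∎

*Proof of Theorem 1(a).*

**Splitting the spectrum.** Let $K_i=2r\lceil\log n\rceil^i$. For some $1\le i\le\lceil\log\log n\rceil$, the indices in $(K_i,K_{i+1}]$ carry energy $o(1)$. Write $K=K_i=n^{o(1)}$ and $K'=K_{i+1}$. Split $G=G_1+G_2+G_3$ according to $j\le K$, $K<j\le K'$ and $j>K'$.

Then $\|G_2\|_F=o(1)$ and $\|G_3\|^2\le1/K'$. Since $\Pi_PG_1\Pi_Q$ has nuclear norm at most $\sqrt K$, its inner product with $G_3$ is at most $\sqrt{K/K'}=o(1)$ in absolute value. Uniformly in $P,Q$,
$$\|\Pi_PG\Pi_Q\|_F^2=\|\Pi_PG_1\Pi_Q\|_F^2+\|\Pi_PG_3\Pi_Q\|_F^2+o(1).\tag{1}$$

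**The tail.** Condition on $\det U$ and $\det V$. A function of $(U,V)$ that is $\ell$-Lipschitz in the Frobenius metric exceeds its mean by $t$ with probability at most $\exp(-cnt^2/\ell^2)$ (Meckes 2019, Theorem 5.17).

For fixed $P,Q$, the function $\|\Pi_PG_3\Pi_Q\|_F$ is $\sqrt{2/K'}$-Lipschitz and has second moment at most $\delta^2\|G_3\|_F^2$. As $K'\ge r\log^2n$, a union bound over pairs from the net of Lemma 2 gives, w.h.p.,
$$\sup_{P,Q}\|\Pi_PG_3\Pi_Q\|_F^2\le\delta^2\sum_{j>K}\sigma_j^2+O(\gamma).\tag{2}$$

**The head.** Let $U_K$ consist of the first $K$ columns of $U$. Let $a_1\ge\dots\ge a_K$ be the eigenvalues of $A=U_K^T\Pi_PU_K$. Let $\tilde a_j$ be the largest point of $\delta+\gamma\mathbb Z_{\ge0}$ that is at most $a_j-\gamma$, or $\delta$ if there is none. Then $a_j\le\tilde a_j+2\gamma$. We claim that w.h.p., for every $P$,
$$\sum_{j\le K}\mathrm{kl}(\delta\|\tilde a_j)\le(1+2\gamma)B.\tag{3}$$

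Generate $U_K$ from $X$ as in (F2). Take a $1/n$-net of the $K\times K$ orthogonal group in operator norm, of size $O(n)^{K^2}=e^{o(n)}$. For a net point $O$, let $x_1,\dots,x_K$ be the columns of $XO$, and let $z_j$ be $x_{2j-1}+\mathrm ix_{2j}$ normalized. The $z_j$ are independent uniform complex unit vectors.

If $O$ approximates an ordered eigenbasis of $A$, then (F2) gives $\|\Pi_Pz_j\|^2\ge a_{2j}-o(1)$, w.h.p. uniformly in $P$. Apply Lemma 4 to the indices with $\tilde a_{2j}>\delta$. A union bound over $O$ and the $e^{o(n)}$ possible vectors $\tilde a$ yields
$$\sum_{j\le K/2}\mathrm{kl}(\delta\|\tilde a_{2j})\le(1+\gamma)B/2 .$$
By monotonicity, the full sum is at most twice this plus $\mathrm{kl}(\delta\|1-\gamma)=O(1)$. This proves (3).

Let $A'=V_K^T\Pi_QV_K$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$. Cauchy–Schwarz and von Neumann's trace inequality give
$$\|\Pi_PG_1\Pi_Q\|_F^2=\operatorname{tr}(\Sigma A\Sigma A')\le\|A\Sigma\|_F\|A'\Sigma\|_F,\qquad\|A\Sigma\|_F^2\le\sum_{j\le K}\sigma_j^2a_j^2 .$$
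The same bounds, including (3), hold for $A'$. Use the side with the larger norm and put $\tilde a_j=\delta$ for $j>K$. Equations (1)–(3) and (F1) then give, w.h.p.,
$$\sup_{P,Q}\|\Pi_PG\Pi_Q\|_F^2\le W_\sigma((1+2\gamma)B)+O(\gamma)\le W_\sigma(B)+O(\gamma).$$
The constants in $O(\gamma)$ are absolute, and $\gamma$ is arbitrary. ∎

### C. Proof of Theorem 1(b)

We set up a planted model and prove three lemmas about it.

**The planted model.** Let $k=n^{o(1)}$ with $k/\log n\to\infty$. Let $a_1,\dots,a_k$ lie in a fixed compact subinterval of $(\delta,1)$, and let $d_0\le d$ satisfy $d_0/n\to\delta$. Define
$$\mu_j=\frac{a_j}\delta,\qquad\lambda_j=\frac{1-a_j}{1-\delta},\qquad h_j(y)=\frac{\mu_j-1}{1-\mu_jy},\qquad\psi(h)=\frac{h-\log(1+h)}2 .$$
For $0\le y\le\delta$, the numbers $h_j(y)$ and $1-\mu_jy$ are bounded above and below by positive constants. For $1\le t\le d_0$, put
$$y_t=\frac{\delta(t-1)}{d_0},\qquad J_t=\sum_j\psi(h_j(y_t))=\Theta(k),\qquad s_t=\lfloor J_t/\log n\rfloor .$$
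Thus $s_t=\Theta(k/\log n)\to\infty$. Since $\frac{\mathrm d}{\mathrm dy}\mathrm{kl}(y\|\mu_jy)=2\psi(h_j(y))$, a Riemann sum gives
$$\sum_ts_t\log n=(1+o(1))\Phi,\qquad\Phi=\frac n2\sum_j\mathrm{kl}(\delta\|a_j)=\Theta(nk).\tag{4}$$

Let $P_0$ have columns $p_t=s_t^{-1/2}\sum_{\ell\le s_t}\xi_{t\ell}$, where the $\xi_{t\ell}$ are independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. Write $\Pi=\Pi_{P_0}$. Given $P_0$, draw the columns of $X\in\mathbb R^{n\times k}$ independently as
$$x_j\sim\mathcal N\big(0,\ \mu_j\Pi+\lambda_j(I-\Pi)\big).$$

**Lemma 5 (Flat diagonal).** *Let $s=\min_ts_t$. If $\Pi_t$ projects onto the span of any fixed $t$ columns of $P_0$, then*
$$\mathbb E\,\frac1n\sum_i\big|(\Pi_t)_{ii}-t/n\big|=O(s^{-1/2}).$$

*Proof.* Add the columns one at a time, and put $N_t=I-\Pi_t$. At step $t$, write $N=N_{t-1}$, let $p$ be the new column, and set $\tau=1-(t-1)/n\ge1-\delta$.

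Given $N$, the variable $p^TNp$ has mean $\operatorname{tr}N/n\ge\tau$ and variance at most $1/s+2/n$. So at each step the rank fails to grow with probability $O(1/s)$. It follows that $\mathbb E\operatorname{tr}N/n=\tau+O(1/s)$ and $\mathbb E|p^TNp-\tau|=O(s^{-1/2})$.

The matrix $N-N_t$ is the projection onto the span of $Np$. In nuclear norm, it differs from $Npp^TN/\tau$ by at most $|1-p^TNp/\tau|$. Expanding the sum defining $p$ also gives
$$\mathbb E[Npp^TN\mid N]=N/n,\qquad\mathbb E[\|Np\|_4^4\mid N]\le1/s+3/n .$$
Hence
$$\operatorname{diag}N_t=\frac{n-t}{n-t+1}\operatorname{diag}N_{t-1}+\zeta_t+\rho_t,$$
where the $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2=O(1/s)$, and $\mathbb E\|\rho_t\|_1=O(s^{-1/2})$. Unrolling,
$$\operatorname{diag}N_t-\Big(1-\frac tn\Big)\mathbf 1=\sum_{u\le t}\frac{n-t}{n-u}(\zeta_u+\rho_u).$$
By orthogonality of martingale differences and $\|\cdot\|_1\le\sqrt n\|\cdot\|$, the expected $\ell_1$ norm of the right side is $O(ns^{-1/2})$. ∎

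In particular, $\operatorname{rank}\Pi/n\to\delta$ in mean.

Next fix $\epsilon>0$ and let $m=\lfloor n^{1-\epsilon}\rfloor$. Generate each $\xi_{t\ell}$ by drawing a list of $m$ independent uniform signed basis vectors and selecting one with an independent uniform index $\iota_{t\ell}$. This does not change the law of $(P_0,X)$. Let $\Lambda$ denote all the lists, and put $\iota_t=(\iota_{t\ell})_\ell$.

**Lemma 6 (Successive decoding).** *Some function of $(X,\Lambda,\iota_1,\dots,\iota_{t-1})$ agrees with $\iota_t$ in at least $(1-\epsilon)s_t$ positions with probability $1-o(1)$, uniformly in $t$.*

*Proof.* Fix $t$, drop it from the notation, and write $h_j=h_j(y)$. The $sm$ list entries for this column are *candidates*, and the selected ones are *true*. A *tuple* takes one candidate from each list.

Let $\Pi_-$ project onto the span of the earlier columns, and let $\Pi'$ project onto the span of all columns except $p$. Both are independent of this column's lists and indices. We use the three pairs
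$$(H,c)\in\{(I,1),\ (\Pi_-,y),\ (\Pi',\delta)\}.\tag{5}$$
Call a tuple $T$ *$\theta$-flat for $(H,c)$* if $\frac1s\sum_{\xi\in T}|\xi^TH\xi-c|\le\theta$ and $|\xi^TH\xi'|\le\theta$ for any two of its members. Choose $\eta\to0$ with $\eta\gg\sqrt{(\log n)/k}+|d_0/n-\delta|$.

**Step 1: geometry of the lists.** Join two candidates if $|\xi^TH\xi'|>n^{-\epsilon/4}$ for some $H$ in (5). For a fresh candidate $\xi'$ we have $\mathbb E(\xi^TH\xi')^2\le1/n$, so it is joined to a given $\xi$ with probability at most $3n^{\epsilon/2-1}$. With $C=\lceil3/\epsilon\rceil$, the following hold w.h.p.

- Every component has fewer than $C$ vertices. Indeed, the expected number of trees on $C$ candidates is at most $(Csm)^C(3n^{\epsilon/2-1})^{C-1}=o(1)$.
- Every true candidate is isolated, since $3s^2mn^{\epsilon/2-1}=o(1)$.
- The true tuple is $\eta/2$-flat for all pairs in (5). This follows from isolation, Lemma 5 and Markov's inequality.

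Condition on all lists and indices, and assume these properties. Then $\|(I-\Pi')p\|^2=1-\delta+o(1)$ and
$$\Pi=\Pi'+zz^T,\qquad z=\frac{(I-\Pi')p}{\|(I-\Pi')p\|}.$$
Isolation also gives $|\xi^Tz|=O(s^{-1/2})$ for every candidate $\xi$.

**Step 2: the decoder.** Define
$$\hat\Pi=\frac{XX^T-\sum_j\lambda_jI}{\sum_j(\mu_j-\lambda_j)}.$$
By Bernstein's inequality, w.h.p. all entries of $\hat\Pi-\Pi$ are $O(\sqrt{(\log n)/k})$. In that case $\xi^T(\hat\Pi-\Pi')\xi'=o(\eta)$ for all candidates $\xi,\xi'$.

For a tuple $T$, let $q=s^{-1/2}\sum_{\xi\in T}\xi$ and
$$R(T)=\sum_j\frac{h_j}{2(1+h_j)}\cdot\frac{\big(x_j^T(I-\Pi_-)q\big)^2}{1-\mu_jy}.$$
The decoder outputs any tuple that is $\eta$-flat for $(I,1)$, $(\Pi_-,y)$ and $(\hat\Pi,\delta)$, and that satisfies
$$R(T)\ge\tfrac12\sum_jh_j-\epsilon^2J/4 .$$
W.h.p. the true tuple passes the flatness test, and every tuple passing it is $2\eta$-flat for (5). The latter property does not depend on $X$. We restrict attention to tuples that have it.

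**Step 3: covariances.** Suppose $T$ has $fs$ true members. Split $q=q_1+q_2$ into its true and false parts. For each pair in (5), up to a uniform $o(1)$,
$$q_1^THq_1=p^THq_1=cf,\qquad q_2^THq_2=c(1-f),\qquad q_1^THq_2=p^THq_2=0 .$$
Indeed, the diagonal terms give these values within $2\eta$. Joined pairs occur only within $q_2$ and contribute at most $2C\eta$. All other pairs contribute at most $sn^{-\epsilon/4}$. Consequently $z^Tq_1=f\sqrt{1-\delta}+o(1)$ and $z^Tq_2=o(1)$.

The vector $(I-\Pi_-)x_j$ has covariance
$$\lambda_j(I-\Pi')+\mu_j(\Pi'-\Pi_-)+(\mu_j-\lambda_j)zz^T.$$
Let $Y_j$ and $Z_j$ be its inner products with $q_1$ and $q_2$, divided by $\sqrt{1-\mu_jy}$. We have
$$\lambda_j(1-\delta)+\mu_j(\delta-y)=1-\mu_jy,\qquad(\mu_j-\lambda_j)(1-\delta)=\mu_j-1 .$$
So the pairs $(Y_j,Z_j)$ are independent centered Gaussian vectors with covariance
$$\operatorname{diag}(f+f^2h_j,\ 1-f)+o(1).\tag{6}$$

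**Step 4: false tuples.** Put
$$R'(T)=\sum_j\frac{h_j}{2(1+fh_j)}Y_j^2 .$$
Its mean is $\frac f2\sum_jh_j+o(k)$. It depends only on the set of true members of $T$, for which there are $2^s=e^{o(k)}$ choices. By Bernstein's inequality, w.h.p. all these choices satisfy
$$\Big|R'(T)-\frac f2\sum_jh_j\Big|\le\epsilon^2J/4.\tag{7}$$
For the true tuple $R=R'$, so it is accepted.

If (6) had no error term, integrating first over $Z_j$ would give
$$\mathbb E\exp\Big(\frac{h_j(Y_j+Z_j)^2}{2(1+h_j)}-\frac{h_jY_j^2}{2(1+fh_j)}\Big)=\sqrt{\frac{1+h_j}{1+fh_j}}.$$
For $w\sim\mathcal N(0,\Gamma)$, the expectation of $e^{w^TAw/2}$ is finite exactly when $\Gamma^{1/2}A\Gamma^{1/2}\prec I$. It then equals $\det(I-\Gamma^{1/2}A\Gamma^{1/2})^{-1/2}$. Since $(f,h_j)$ ranges over a compact set, the error in (6) changes each expectation by a uniform factor $1+o(1)$.

Under (7), an accepted tuple satisfies $R-R'\ge\frac{1-f}2\sum_jh_j-\epsilon^2J/2$. By Markov's inequality, this has probability at most
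$$\exp\Big(-\sum_j[\psi(h_j)-\psi(fh_j)]+\frac{\epsilon^2J}2+o(k)\Big)\le\exp\Big(-(1-f)J+\frac{\epsilon^2J}2+o(k)\Big).$$
Here we used $\psi(fh)\le f\psi(h)$, which follows from convexity and $\psi(0)=0$.

At most $m^{(1-f)s}\le e^{(1-\epsilon)(1-f)J}$ tuples have a given set of true members. Summing over all tuples with $f\le1-\epsilon$ gives at most $2^s\exp(-\epsilon^2J/2+o(k))=o(1)$. ∎

**Lemma 7 (Removing the planting).** *The matrix $P_0$ can be coupled with a uniform orthonormal frame $u_1,\dots,u_k$ so that*
$$\sum_j\mathbb E\big|\,\|\Pi u_j\|^2-a_j\big|=o(k).$$

*Proof.* Given the decoder's output and its success, $\iota_t$ has at most $2^{s_t}m^{\epsilon s_t}$ possible values. By Lemma 6, its conditional entropy given $(X,\Lambda,\iota_{<t})$ is therefore at most $(\epsilon+o(1))s_t\log m$. Since $X$ depends on $(\Lambda,\iota)$ only through $P_0$, the chain rule and (4) give
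$$I(P_0;X)\ge I(\iota;X\mid\Lambda)\ge\big((1-\epsilon)^2-o(1)\big)\Phi .$$
The left side does not depend on $\epsilon$, so it is at least $(1-o(1))\Phi$.

Let $\nu$ be the standard Gaussian law on $\mathbb R^{n\times k}$. By Lemma 5,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid P_0)\,\|\,\nu\big)=n\sum_j\big[\delta\psi(\mu_j-1)+(1-\delta)\psi(\lambda_j-1)\big]+o(nk)=\Phi+o(nk).$$
This quantity also equals $I(P_0;X)+\mathrm{KL}(\mathrm{Law}(X)\|\nu)$. Hence $\mathrm{KL}(\mathrm{Law}(X)\|\nu)=o(nk)$.

Talagrand's (1996) inequality states that any law $\nu'$ can be coupled with $\nu$ at expected squared Euclidean distance at most $2\,\mathrm{KL}(\nu'\|\nu)$. We may thus adjoin to $(P_0,X)$ a standard Gaussian matrix $X^0$ with $\mathbb E\|X-X^0\|_F^2=o(nk)$. Build the frame from $X^0$ by (F2). Then $\sum_j\mathbb E\|u_j-x_j/\sqrt n\|^2=o(k)$.

Given $P_0$, the variable $\|\Pi x_j\|^2/\mu_j$ is chi-squared with $\operatorname{rank}\Pi$ degrees of freedom. So $\mathbb E(\|\Pi x_j\|/\sqrt n-\sqrt{a_j})^2=o(1)$ uniformly in $j$. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

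*Proof of Theorem 1(b).*

**Choosing targets.** Take an optimizer of $W_\sigma(B)$ and shrink it as in (F1). With $\gamma'=\gamma(1-\delta)$, all $a_j$ are then at most $1-\gamma'$. Call $j$ *active* if $a_j\ge\delta+\gamma'$, and reset the other $a_j$ to $\delta$. The budget allows only $O(r\log n)$ active indices.

If there are fewer than $\lceil\sqrt r\log n\rceil$, activate further indices at level $\delta+\gamma'$ until there are that many. This costs $o(r\log n)$, because $r\to\infty$. Now
$$\sum_j\sigma_j^2a_j^2\ge W_\sigma(B)-4\gamma,\qquad\sum_j\mathrm{kl}(\delta\|a_j)\le2(1-\gamma+o(1))r\log n.\tag{8}$$

Apply Lemma 7 to the active indices, with $d_0=d-\lceil n/\sqrt r\rceil-M$ and $M$ as in Lemma 3. For some positive $\omega\to0$,
$$\sum_{j\text{ active}}\mathbb E\big|\,\|\Pi u_j\|^2-a_j\big|\le\omega^2r\log n.\tag{9}$$
Complete the frame uniformly to a Haar matrix $U$. Given $P_0$ and the active columns, each inactive $u_j$ is a uniform unit vector in a subspace of codimension $o(n)$. Hence $\mathbb E\|\Pi u_j\|^2=\delta+o(1)$ for inactive $j$.

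**Enforcing sparsity.** By (4) and (8), the number of $\xi_{t\ell}$ falling in a given row is binomial with mean at most $(1-\gamma+o(1))r$. It exceeds $(1-\gamma/2)r$ with probability $O(1/r)$. So w.h.p. at most $n/\sqrt r$ rows exceed this limit.

For each such row $i$, erase its entries and append the column $e_i$. The new column space contains the old one. If there are too many such rows, we take the final projector to be zero, which changes every expectation below by $o(1)$.

**Large singular values.** Call $j$ *heavy* if $\sigma_j^2>1/(\omega r\log n)$. There are at most $\omega r\log n$ heavy indices. If there are any, use Lemma 3 to code each row of the matrix $(\sigma_ju_j)_{j\text{ heavy}}$ with $\lfloor\gamma r/2\rfloor$ codewords. Append the $M$ columns of coefficients.

After padding with zero columns, the result is a sparse projector $P$ with
$$\sum_{j\text{ heavy}}\sigma_j^2\|(I-\Pi_P)u_j\|^2\le\exp\big(-(\gamma-o(1))/\omega\big)=o(1).$$
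By (9), the active indices that are not heavy have total weighted error at most $\omega$. Writing $g_j=\mathbb E\|\Pi_Pu_j\|^2$, we conclude that $\sum_j\sigma_j^2(a_j-g_j)_+=o(1)$.

**Combining the two sides.** Let $(V,Q)$ be an independent copy of $(U,P)$, and let $\varepsilon_j$ be independent uniform signs. Then $G=\sum_j\varepsilon_j\sigma_ju_jv_j^T$ is isotropic. Averaging over the signs removes the cross terms, so
$$\mathbb E\|\Pi_PG\Pi_Q\|_F^2=\sum_j\sigma_j^2g_j^2\ge W_\sigma(B)-4\gamma-o(1).$$
Since $\gamma$ is arbitrary, the bounded variable $\mathcal E(G)-1+W_\sigma(B)$ has mean at most $o(1)$. By part (a), it is at least $-o(1)$ w.h.p. It therefore tends to zero in probability. ∎

### D. Proof of Corollary 1

The cost of $a$ is $c=\mathrm{kl}(\frac12\|a)=-\frac12\log(4a(1-a))$, and
$$\frac{\mathrm d(a^2)}{\mathrm dc}=\frac{2a^2(1-a)}{a-1/2}.$$
The logarithmic derivative of the right side is $\frac2a-\frac1{1-a}-\frac1{a-1/2}\le4-8<0$. So $a^2$ is increasing and concave in $c$, and it is optimal to split $B=(2r-1)\log n$ equally among the $k$ directions. Then $4a(1-a)=\beta$ and $1-a^2=F(\beta)$. Apply Theorem 1. ∎

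### E. Proof of Theorem 2

With $w=\sqrt{1-\beta}$ we have $F(\beta)=\beta\,\frac{3+w}{4(1+w)}\ge\beta/2$. Corollary 1 gives the lower bound.

The upper bound is trivial if $k>r\log^2n$, since then $\beta=1-o(1)$. Otherwise view the rows of $G$ as points of $\mathbb R^k$ and take the codebook of Lemma 3. Reconstruct the $\lceil4n/\log n\rceil$ shortest rows, and any other zero rows, as zero. This costs $o(\|G\|_F^2)$.

**Pairing.** Assign the direction of each remaining row to a codeword with which it has inner product at least $\sqrt{1-D}$. Let $q=\lceil\log n\rceil$. Any $q$ directions assigned to one codeword satisfy
$$\sum_{i\ne i'}\|u_i-u_{i'}\|^2=2q^2-2\Big\|\sum_iu_i\Big\|^2\le2q^2D .$$
So two of them are at squared distance at most $2Dq/(q-1)$. Remove such pairs until each codeword has fewer than $q$ rows left.

Give one column of $P$ to each pair, each leftover row and each codeword. The total is at most $n/2-2n/\log n+Mq\le\lfloor n/2\rfloor$. The leftover rows are reproduced exactly.

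**Coding a pair.** Let the two rows be $\ell u$ and $\ell'u'$, with $u,u'$ unit vectors. By Lemma 3,
$$u-u'=c-c'+\rho,\qquad\|\rho\|^2\le D^{2r-2}\|u-u'\|^2,$$
where $c$ and $c'$ each combine $r-1$ codewords. Take the private atom $v=(u-c+u'-c')/2$, and reconstruct the rows as $\ell(v+c)$ and $\ell'(v+c')$. Each uses at most $r$ atoms. Their total squared error is
$$\tfrac14(\ell^2+\ell'^2)\|\rho\|^2\le\big(\tfrac12+o(1)\big)D^{2r-1}(\ell^2+\ell'^2).$$
Since $D^{2r-1}=\beta^{1-o(1)}=\beta+o(1)$, we obtain $\|(I-\Pi_P)G\|_F^2\le(\beta/2+o(1))\|G\|_F^2$.

Construct $Q$ from $G^T$ in the same way, and use
$$\|G-\Pi_PG\Pi_Q\|_F^2\le\|(I-\Pi_P)G\|_F^2+\|G(I-\Pi_Q)\|_F^2 .\qquad∎$$

### F. Proof of Proposition 1

If $k>r\log^2n$, take $P=0$. Otherwise split $u_1,\dots,u_k$ into at most $r$ blocks of size at most $\lceil k/r\rceil$. Code the rows of each block with one codeword each, using Lemma 3. The distortion is at most
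$$D=n^{-(2-o(1))/\lceil k/r\rceil}=n^{-2r/k}+o(1).$$
For the equality, both sides are $o(1)$ if $k/r\le\sqrt{\log n}$, and otherwise $\lceil k/r\rceil=(1+o(1))k/r$.

The coefficient columns of block $\ell$ have disjoint supports. Normalizing the nonzero ones gives $P_\ell$ such that $\Pi_\ell=P_\ell P_\ell^T$ is a projection of rank at most $M$, depending only on that block. The concatenation $P$ of the $P_\ell$, padded with zero columns, is a sparse projector with $PP^T=\sum_\ell\Pi_\ell$.

For $j$ in block $\ell$, put $\bar u_j=\Pi_\ell u_j$. Then $\sum_j(1-\|\bar u_j\|^2)\le kD$. Given any other block, $u_j$ is uniform on the unit sphere of that block's orthogonal complement. Therefore
$$\mathbb E\|PP^Tu_j-\bar u_j\|^2\le r^2M/(n-k)=o(1).$$
Build $Q$ and $\bar v_j$ independently in the same way, and insert random signs as in Section C. Then
$$\mathbb E\|\mathbf b^{P,Q}(G)\|_F^2=\frac1k\sum_j\mathbb E\|\bar u_j\bar v_j^T-u_jv_j^T\|_F^2+o(1)=\frac1k\sum_j\mathbb E\big(1-\|\bar u_j\|^2\|\bar v_j\|^2\big)+o(1)\le2D+o(1).\qquad∎$$
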